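\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\TT{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\cW{\mathcal{W}}
\def\Ab{\mathbf{A}}
\def\Bb{\mathbf{B}}
\def\Db{\mathbf{D}}
\def\Eb{\mathbf{E}}
\def\Gb{\mathbf{G}}
\def\Hb{\mathbf{H}}
\def\Ib{\mathbf{I}}
\def\Jb{\mathbf{J}}
\def\Lb{\mathbf{L}}
\def\Pb{\mathbf{P}}
\def\Vb{\mathbf{V}}
\def\Wb{\mathbf{W}}
\def\Xb{\mathbf{X}}
\def\la{\langle}
\def\ra{\rangle}
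\DeclareMathOperator{\tr}{tr}

\title{The Parallel Complexity of Log-Concave Sampling\\ under Higher-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel samplers for a strongly log-concave density $e^{-f}$ on $\RR^d$ use a number of adaptive rounds that is logarithmic in $d$, but polynomial in the condition number $\kappa$. In convex optimization, a Lipschitz derivative of order $p\ge2$ removes the dependence on $\kappa$, and the optimal rate is known. We determine the corresponding rate for sampling. If $f$ is $1$-strongly convex and $\nabla^pf$ is $M$-Lipschitz, then $\widetilde O\big(1+(Md^{(p-1)/2})^{2/(3p+1)}\big)$ rounds of polynomially many gradient queries suffice, where $\kappa$ and the total variation error enter only through logarithms. We prove a matching lower bound whenever this rate is below $\sqrt\kappa$ and $d^{1/3}$, even if the mode is known and derivatives of all orders are available. In particular, ill-conditioned targets with a $1$-Lipschitz Hessian take $\widetilde\Theta(d^{1/7})$ rounds. For quasi-self-concordant potentials with unit constant, a class that contains Bayesian logistic regression, the answer is $\widetilde\Theta(d^{1/3})$. The sampler minimizes a random convex function of a field on a two-dimensional lattice. In the norm of the Laplacian smoothing matrix, this function inherits the higher-order smoothness of $f$ with only a logarithmic loss.
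\end{abstract}

\section{Introduction}
Bayesian learning with a Gaussian prior and a log-concave likelihood requires samples from a distribution
\begin{align}\label{eq:target}
\nu(dx)\propto e^{-f(x)}dx,\qquad \Ib\preceq\nabla^2f(x)\preceq\kappa\Ib,\qquad x\in\RR^d .
\end{align}
We have chosen the unit of length so that the strong convexity constant is $1$. When many gradients can be evaluated at once, the running time is governed by the number of \emph{rounds}, where each round consists of polynomially many simultaneous queries. Parallel simulation of Langevin dynamics reaches error $\epsilon$ in $\kappa\cdot\mathrm{polylog}(\kappa d/\epsilon)$ rounds \citep{shen2019,anari2024,zhou2025parallel}. For fixed $\kappa$ and $\epsilon$ the optimal number of rounds is $\Theta(\log d)$ \citep{zhou2025parallel,dogariu2026}. The expensive parameter is therefore $\kappa$, which grows with the amount and the precision of the data. \citet[Remark 4.5]{zhou2025parallel} ask whether parallelism can improve the dependence on it.
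\medskip

\noindent In optimization, ill-conditioning is handled by higher-order smoothness. Suppose that $\nabla^pf$ is $M$-Lipschitz for some $p\ge2$, and that the initial point is at distance $R$ from the minimizer. The acceleration scheme of \citet{monteiro2013} and its extensions \citep{carmon2022,kovalev2022} then find the minimizer in about $(MR^{p-1})^{2/(3p+1)}$ iterations, whatever the value of $\kappa$. The exponent cannot be improved \citep{arjevani2019,garg2021}.
\medskip

\noindent Higher-order smoothness is also a common assumption in sampling \citep{mangoubi2018,dalalyan2019,mou2021}. There it serves to reduce the discretization error of a continuous-time process, and the resulting bounds remain polynomial in $\kappa$. This leaves the following question: \emph{how many rounds does it take to sample an ill-conditioned log-concave distribution whose potential has a Lipschitz derivative of order $p$?}
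\medskip

\noindent We show that the answer is the optimization rate with $R=\sqrt d$, the radius of the region that carries the mass of $\nu$. The analysis of accelerated tensor methods concerns a fixed objective function, so we first replace sampling by the minimization of one random convex function. Its variables are copies of $x$ placed on a two-dimensional lattice, as in the dimensional reduction of \citet{parisi1979}. In the Euclidean norm, this lifting inflates the higher-order smoothness constants by a power of the lattice size, which destroys the gain. In the norm defined by the Laplacian smoothing matrix, the loss is only logarithmic.

\subsection{Our Contributions}
Let $\Lambda=Md^{(p-1)/2}$. We prove the following results.
\begin{itemize}
\item For every $p\ge2$, there is a sampler with total variation error $\epsilon$ that uses $\widetilde O(1+\Lambda^{2/(3p+1)})$ rounds of gradient queries (Theorem~\ref{thm:upper}). To our knowledge, it is the first sampler to attain the Monteiro--Svaiter exponent.

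\item For potentials that are quasi-self-concordant with constant $S$, the number of rounds is $\widetilde O((1+S\sqrt d)^{2/3})$ (Theorem~\ref{thm:qsc}). For Bayesian logistic regression this is $\widetilde O(d^{1/3})$, with polylogarithmic dependence on the sample size.

\item Both rates are optimal up to logarithms whenever they are below $\sqrt\kappa$ and $d^{1/3}$ (Theorem~\ref{thm:lower}). This range contains the ill-conditioned cases with $M=1$, for every $p$, and with $S=1$. The lower bound holds for all randomized algorithms, allows unbounded queries, and needs only constant error.
\end{itemize}

\subsection{Additional Related Work}
\citet{parisi1979} predicted that the solution of an elliptic equation on $\RR^2$ driven by white noise has the Gibbs distribution at each point. Following \citet{klein1984}, \citet[Theorem 4]{albeverio2020} proved this for convex potentials by a supersymmetric argument. That identity is theirs. We need a finite version with an explicit error, which we prove directly by Gaussian integration by parts. Sampling by minimizing a perturbed objective is well known to be exact for Gaussian targets \citep{papandreou2010}.

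Preconditioning with the matrix $\Ib+\sigma\Lb$, where $\Lb$ is a discrete Laplacian, was studied by \citet{osher2018}. \citet{wang2019} estimate a Langevin sampler in the norm of this matrix and control the Gaussian noise by the trace of its inverse. We use both devices, on a two-dimensional lattice. The principle that Newton's method is insensitive to mesh refinement in a suitable norm is classical \citep{allgower1986}. We use the acceleration theorem of \citet{carmon2022} as a black box, and our quasi-self-concordant solver follows the ball optimization method of \citet{carmon2020}.

The lower bound hides a chain of random directions, a technique from optimization \citep{nemirovski1994,woodworth2016,diakonikolas2020}. For sampling, \citet{zhou2025adaptive} proved lower bounds at exponentially small error. \citet{dogariu2026} treats constant error and also considers growing $\kappa$. A square-root dependence on $\kappa$ is known for the underdamped Langevin diffusion \citep{cao2023}. We record a bound of order $\sqrt\kappa$ only to complete the comparison with our lower bound, and claim no novelty for it. Recent progress on the total number of queries \citep{chen2026,openai2026} concerns the dependence on $d$ for well-conditioned targets. General log-concave samplers \citep{lovasz2006} depend only logarithmically on the conditioning, but their guarantees involve a superlinear number of sequential steps in $d$.

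\subsection{Organization}
Section~\ref{sec:alg} describes the lifted problem and the sampler. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:examples} applies them to two posteriors, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\subsection{Notations}
Matrices are written in bold. We write $\|\cdot\|_2$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product, and we measure matrices and symmetric tensors in operator norm. The $2$-Wasserstein distance is $\cW_2$. The letters $C,c$ denote positive absolute constants and $C_p,c_p$ denote constants depending only on $p$. Their values may change between occurrences. We take $d\ge2$ and $\epsilon\in(0,1/2]$, and set $\ell=\log(\kappa d/\epsilon)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$ and constants depending on $p$.

\section{Algorithms}\label{sec:alg}
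\subsection{Laplacian Smoothing on a Two-dimensional Torus}
Let $\TT=(\ZZ/n\ZZ)^2$ and $N=n^2$, and let $e_1,e_2$ be the two lattice directions. A \emph{field} $u=(u_z)_{z\in\TT}$ assigns a vector $u_z\in\RR^d$ to each site. For $\sigma>0$, define
\begin{align*}
(\Lb_au)_z=2u_z-u_{z+e_a}-u_{z-e_a},\qquad \Lb=\Lb_1+\Lb_2,\qquad \Ab=\Ib+\sigma\Lb .
\end{align*}
These $N\times N$ matrices act on each of the $d$ components separately. We equip the space of fields with the Hilbert norm
\begin{align}\label{eq:norm}
\|u\|_\sigma^2=\sigma^{-1}\la u,\Ab u\ra .
\end{align}

\subsection{The Lifted Problem}
Draw independent vectors $\xi_z\sim\mathcal N(0,\Ib)$, one for each site, and put $s=\sqrt{4\pi\sigma}$. The lifted objective is
\begin{align}\label{eq:lifted}
\Phi(u)=\frac12\la u,\Lb u\ra+\frac1\sigma\sum_{z\in\TT}\big[f(u_z)-s\la\xi_z,u_z\ra\big].
\end{align}
Its unique minimizer $\phi$ solves
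\begin{align}\label{eq:field}
\sigma\Lb\phi+\nabla f(\phi)=s\xi,
\end{align}
where $\nabla f$ is applied at each site. By uniqueness, the law of $\phi$ is invariant under translations of $\TT$. We denote the law of $\phi_0$ by $\nu_{n,\sigma}$. The following proposition shows that it is close to the target.

\begin{proposition}\label{prop:law}
Let $f\in C^2$ satisfy \eqref{eq:target}. If $\sigma\ge4$ and $n\ge4\sqrt\sigma\log\sigma$, then
\begin{align*}
\cW_2(\nu_{n,\sigma},\nu)\le C\sqrt{\frac{\kappa d\log\sigma}{\sigma}} .
\end{align*}
\end{proposition}

\subsection{Acceleration in the Laplacian Smoothing Norm}
From now on, derivatives of $\Phi$ are taken and measured with respect to \eqref{eq:norm}. In particular,
\begin{align*}
\nabla\Phi(u)=\Ab^{-1}\big(\sigma\Lb u+\nabla f(u)-s\xi\big),
\end{align*}
which costs one round of $N$ queries. The next proposition transfers the regularity of $f$ to $\Phi$. Its assumptions are listed at the start of Section~\ref{sec:main}.

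\begin{proposition}\label{prop:regularity}
Let $\sigma\ge4$ and $n=\lceil4\sqrt\sigma\log\sigma\rceil$, and suppose that Assumption~\ref{as:convex} holds.
\begin{enumerate}
\item[(a)] $\Phi$ is $1$-strongly convex and $\nabla\Phi$ is $\kappa$-Lipschitz. With probability at least $1-1/\sigma$, we have $\|\phi\|_\sigma\le R_0:=C\sqrt d\log^{3/2}\sigma$.
\item[(b)] Under Assumption~\ref{as:high}, $\nabla^p\Phi$ is $H$-Lipschitz with $H:=M(C\log\sigma)^{(p-1)/2}$.
\item[(c)] Under Assumption~\ref{as:qsc}, $\nabla^2\Phi(u)\preceq2\nabla^2\Phi(v)$ whenever $\|u-v\|_\sigma\le r:=1/(CS\sqrt{\log\sigma})$.
\end{enumerate}
\end{proposition}

\noindent We minimize $\Phi$ by accelerating approximate proximal steps. A pair $(u,\lambda)$ with $\lambda>0$ is called a \emph{Monteiro--Svaiter (MS) step from $y$} if
\begin{align}\label{eq:ms}
\|\nabla\Phi(u)+\lambda(u-y)\|_\sigma\le\frac\lambda2\|u-y\|_\sigma .
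\end{align}
When $\nabla^pf$ is Lipschitz, we obtain such a step by minimizing a regularized Taylor model, whose coefficients are computed from nearby gradients. When $f$ is quasi-self-concordant, we obtain it by minimizing $\Phi$ over a ball of radius $r$. Algorithm~\ref{alg:main} gives the resulting sampler. The steps and the iteration counts are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[!ht]
\caption{Lifted Monteiro--Svaiter sampler}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} Gradient oracle for $f$, accuracy $\epsilon$, bound $\kappa$, and either $(p,M)$ or $S$.
\State Set $\sigma=(C\kappa d/\epsilon)^5$, $n=\lceil4\sqrt\sigma\log\sigma\rceil$ and $\eta=\epsilon/\sqrt{\kappa d}$.
\State Draw the field $\xi$, which defines $\Phi$ through \eqref{eq:lifted}.
\State Starting from the zero field, run accelerated MS steps on $\Phi$ in the norm $\|\cdot\|_\sigma$. Call the result $\widehat u$.
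\State \textbf{Output:} $\widehat u_0+\eta Z$, where $Z\sim\mathcal N(0,\Ib)$ is independent of $\xi$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The function $\Phi$ is also $1$-strongly convex in the Euclidean norm $\sigma^{-1/2}\|\cdot\|_2$. In that norm, however, a perturbation at one site shows that the Lipschitz constant of $\nabla^p\Phi$ can be $M\sigma^{(p-1)/2}$. This is polynomial in $\kappa d/\epsilon$. The norm \eqref{eq:norm} replaces $\sigma$ by $\log\sigma$, because in two dimensions the diagonal entries of $\sigma\Ab^{-1}$ grow only logarithmically.
\end{remark}

\section{Main Results}\label{sec:main}
We begin with the oracle model and the conditions on $f$.

\begin{definition}[Rounds and width]
An algorithm with $T$ rounds and width $Q$ submits $T$ batches of at most $Q$ points of $\RR^d$ to an oracle, and then outputs a point. Each batch, and the output, may depend on internal randomness and on the answers to earlier batches. Arithmetic is exact, and computation between rounds is not charged.
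\end{definition}

\begin{assumption}[Strong convexity]\label{as:convex}
The function $f$ is $C^2$, satisfies $\Ib\preceq\nabla^2f\preceq\kappa\Ib$, and has a minimizer $x^*$ with $\|x^*\|_2\le\sqrt d$.
\end{assumption}

\begin{assumption}[Higher-order smoothness]\label{as:high}
For an integer $p\ge2$ and some $M>0$, the derivative $\nabla^pf$ exists and is $M$-Lipschitz. We write $\Lambda=Md^{(p-1)/2}$.
\end{assumption}

\begin{assumption}[Quasi-self-concordance, \citealp{bach2010}]\label{as:qsc}
For some $S>0$ and all $x,x'$, it holds that $\nabla^2f(x)\preceq e^{S\|x-x'\|_2}\nabla^2f(x')$. We write $\Gamma=S\sqrt d$.
\end{assumption}

\noindent Assumptions~\ref{as:high} and \ref{as:qsc} are used separately. For a $\mu$-strongly convex potential, rescaling gives the same results with $\Lambda=Md^{(p-1)/2}\mu^{-(p+1)/2}$ and $\Gamma=S\sqrt{d/\mu}$.

\subsection{Upper Bounds on the Number of Rounds}

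\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex} and \ref{as:high}, the output of Algorithm~\ref{alg:main} is within total variation distance $\epsilon$ of $\nu$. The algorithm uses only gradient queries, has width at most $(\kappa d/\epsilon)^C(d+1)^{p-1}$, and takes at most
\begin{align*}
C_p\Big(\Lambda^{\frac2{3p+1}}\,\ell^{\frac{4(p-1)}{3p+1}}+\log(2\ell)\Big)
\end{align*}
rounds.
\end{theorem}

\begin{theorem}\label{thm:qsc}
Under Assumptions~\ref{as:convex} and \ref{as:qsc}, total variation error $\epsilon$ is attained with $C(1+\Gamma)^{2/3}\ell^{10/3}$ rounds of gradient queries of width $(\kappa d/\epsilon)^C$.
\end{theorem}

\begin{remark}\label{rem:nesterov}
Under Assumption~\ref{as:convex} alone, one can minimize $\Phi$ by Nesterov's method instead. This gives the same error in $C\sqrt\kappa\,\ell$ rounds, so each bound above may be replaced by its minimum with $C\sqrt\kappa\,\ell$.
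\end{remark}

\subsection{Lower Bounds on the Number of Rounds}

\begin{theorem}\label{thm:lower}
Consider an algorithm of width $Q$ whose oracle returns the value and all derivatives of $f$. Suppose that it has total variation error at most $1/2$ for every $f\in C^\infty$ that satisfies Assumptions~\ref{as:convex} and \ref{as:high} with $x^*=0$. Then its number of rounds is at least
\begin{align}\label{eq:lower}
\bigg\lfloor c_p\min\bigg\{\Lambda^{\frac2{3p+1}},\ \sqrt\kappa,\ \Big(\frac d{\log(dQ)}\Big)^{1/3}\bigg\}\bigg\rfloor .
\end{align}
The same holds with Assumption~\ref{as:qsc} in place of Assumption~\ref{as:high}, after replacing $c_p$ by $c$ and the first term by $(\Gamma/\log(2+\Gamma))^{2/3}$.
\end{theorem}

\noindent Taking $M=1$ or $S=1$ in the three theorems gives the following corollary.

\begin{corollary}\label{cor:tight}
Let $d\le\kappa\le d^{O(1)}$ and $d^{-O(1)}\le\epsilon\le1/2$, and let the width be a sufficiently large polynomial in $d$. Under Assumption~\ref{as:convex}, the optimal number of rounds is
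\begin{align*}
\widetilde\Theta\big(d^{\frac{p-1}{3p+1}}\big)\ \text{ under Assumption~\ref{as:high} with }M=1,\qquad
\widetilde\Theta\big(d^{1/3}\big)\ \text{ under Assumption~\ref{as:qsc} with }S=1 .
\end{align*}
In particular, it is $\widetilde\Theta(d^{1/7})$ for potentials with a $1$-Lipschitz Hessian.
\end{corollary}

\begin{remark}
The exponent in Corollary~\ref{cor:tight} increases with $p$ because the classes are not nested: a bound on one derivative lets the lower derivatives grow over a region of radius $\sqrt d$. If derivatives of several orders are Lipschitz, one takes the smallest of the corresponding rates. This minimum is optimal in the same range, since the hard function of Lemma~\ref{lem:hard} meets the bounds of all orders at once.
\end{remark}

\section{Examples}\label{sec:examples}
In both examples we assume that a point within distance $\sqrt d$ of the mode is given, and we start the sampler there.

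\subsection{Linear Observations with Small Noise}
Let $f(x)=\frac12\|x\|_2^2+g(x)+\frac1{2\tau^2}\|\Xb x-y\|_2^2$, where $g$ is convex and $\nabla^2g$ is bounded and $1$-Lipschitz. If $\Xb\ne0$ has a nontrivial kernel, the condition number grows like $\tau^{-2}$ as the noise level $\tau$ tends to zero. The quadratic terms do not affect Assumption~\ref{as:high}, which holds with $p=2$ and $M=1$. Theorem~\ref{thm:upper} gives $O(d^{1/7}\ell^{4/7})$ rounds.

\subsection{Bayesian Logistic Regression}
Let $f(x)=\frac12\|x\|_2^2+\sum_{i=1}^mg(y_i\la a_i,x\ra)$, where $g(t)=\log(1+e^{-t})$, $y_i\in\{-1,1\}$ and $\|a_i\|_2\le1$. Since $|g'''|\le g''\le1/4$, we may take $\kappa=1+m/4$ and $S=1$. The guarantee of \citet{zhou2025parallel} is then $\widetilde O(m)$ rounds. Theorem~\ref{thm:qsc} gives $O(d^{1/3}\log^{10/3}(md/\epsilon))$ rounds.

\section{Conclusions}\label{sec:conclusion}
Under higher-order smoothness, log-concave sampling takes as many rounds as optimal convex minimization from distance $\sqrt d$, up to logarithms, as long as this number is at most $d^{1/3}$. Above that threshold our upper bounds remain valid, but we do not know whether they are tight. The exact logarithmic factors are also open. Finally, our results concern oracle rounds: the width is a large polynomial, and we do not claim a reduction in total work.

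\appendix
\section{Missing Proofs in Section~\ref{sec:alg}}\label{app:lift}
In this appendix and in Appendix~\ref{app:liftlemmas}, $f\in C^2$ satisfies \eqref{eq:target}, $\sigma\ge4$ and $n\ge2\sqrt\sigma$. Translating $f$ translates $\nu$ and every $\phi_z$ by the same vector, so we take $x^*=0$ unless stated otherwise. We identify a site with its representative in $(-n/2,n/2]^2$ and write $\rho(z)=\Ab^{-1}(z,0)$. Traces refer to $N\times N$ matrices.

We need four lemmas. The first collects properties of the smoothing kernel.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] $\rho$ is a probability distribution on $\TT$, and $\sum_{\|z\|_\infty\ge t}\rho(z)\le8e^{-t/(2\sqrt\sigma)}$ for all $t\ge0$.
\item[(b)] $\rho(0)=N^{-1}\tr\Ab^{-1}\le C\sigma^{-1}\log\sigma$.
\item[(c)] Let $\Bb$ be block diagonal with symmetric $d\times d$ blocks $\Bb_z\succeq\Ib$. Then the blocks of $\Gb=(\sigma\Lb+\Bb)^{-1}$ satisfy $\|\Gb(z,z')\|\le\rho(z-z')$.
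\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:energy}
It holds that $\|\phi\|_\sigma^2\le4\pi\la\xi,\Ab^{-1}\xi\ra$ and
\begin{align*}
\EE\|\phi_0\|_2^2+\sigma\sum_{a=1}^2\EE\|\phi_{e_a}-\phi_0\|_2^2\le Cd\log\sigma .
\end{align*}
\end{lemma}

\noindent The next lemma compares different lattices, and the last one identifies the limit.

\begin{lemma}\label{lem:compare}
It holds that
\begin{align*}
\cW_2(\nu_{n,\sigma},\nu_{2n,\sigma})\le C\sqrt{\sigma d}\,e^{-n/(4\sqrt\sigma)},\qquad
\cW_2(\nu_{n,\sigma},\nu_{2n,4\sigma})\le C\sqrt{\frac{\kappa d\log\sigma}\sigma}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:stein}
Suppose that $f\in C^\infty$ has bounded third derivative, and let $h\in C_c^\infty(\RR^d)$. If $\sigma\to\infty$ with $n/\sigma$ fixed, then
\begin{align*}
\EE[h(\phi_0)\nabla f(\phi_0)]-\EE[\nabla h(\phi_0)]\to0 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
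First assume that $f$ is as in Lemma~\ref{lem:stein}. Put $n_j=4^jn$ and $\sigma_j=4^j\sigma$. Since $\log\sigma_j\le(1+j)\log\sigma\le2^j\log\sigma$, we have $n_j\ge4\sqrt{\sigma_j}\log\sigma_j$. Applying Lemma~\ref{lem:compare} through the intermediate pair $(2n_j,\sigma_j)$ gives
\begin{align*}
\cW_2(\nu_{n_j,\sigma_j},\nu_{n_{j+1},\sigma_{j+1}})\le C\,2^{-j}\sqrt{1+j}\,\sqrt{\frac{\kappa d\log\sigma}\sigma}.
\end{align*}
Hence the sequence converges in $\cW_2$ to a law $\nu_\infty$, whose distance from $\nu_{n,\sigma}$ obeys the claimed bound. By Lemma~\ref{lem:stein}, $\int(\nabla h-h\nabla f)\,d\nu_\infty=0$ for every $h\in C_c^\infty$. Replacing $h$ by $e^fh$ shows that the measure $e^f\nu_\infty$ has zero distributional gradient. It is therefore a multiple of Lebesgue measure, and $\nu_\infty=\nu$.

For general $f$, let $f_t(x)=\EE f(x+tZ)$ with $Z\sim\mathcal N(0,\Ib)$. This function satisfies \eqref{eq:target} and the hypothesis of Lemma~\ref{lem:stein}. Moreover, $0\le f_t-f\le\kappa t^2d/2$ and $\|\nabla f_t-\nabla f\|_2\le\kappa t\sqrt d$. Let $\phi^t$ solve \eqref{eq:field} for $f_t$ with the same noise. Then
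\begin{align*}
(\sigma\Lb+\Bb)(\phi^t-\phi)=(\nabla f-\nabla f_t)(\phi^t),
\end{align*}
where $\Bb_z$ is the average of $\nabla^2f$ over the segment from $\phi_z$ to $\phi^t_z$. Lemma~\ref{lem:kernel} gives $\|\phi^t_0-\phi_0\|_2\le\kappa t\sqrt d$. Thus both the lattice law and the target law of $f_t$ converge weakly to those of $f$ as $t\to0$. The bound passes to the limit because $\cW_2$ is lower semicontinuous under weak convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regularity}]
(a) The second derivative of $\Phi$ is the quadratic form
\begin{align}\label{eq:hessian}
\nabla^2\Phi(u)[h,h]=\la h,\Lb h\ra+\sigma^{-1}\sum_z\la h_z,\nabla^2f(u_z)h_z\ra,
\end{align}
which lies between $\|h\|_\sigma^2$ and $\kappa\|h\|_\sigma^2$. For a general minimizer $x^*$, Lemma~\ref{lem:energy} gives
\begin{align*}
\|\phi\|_\sigma\le\sqrt{N/\sigma}\,\|x^*\|_2+\sqrt{4\pi}\,\|\Ab^{-1/2}\xi\|_2 .
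\end{align*}
Here $N\le25\sigma\log^2\sigma$. The function $\xi\mapsto\|\Ab^{-1/2}\xi\|_2$ is $1$-Lipschitz, and its mean is at most $(d\tr\Ab^{-1})^{1/2}\le C\sqrt d\log^{3/2}\sigma$ by Lemma~\ref{lem:kernel}(b). By Gaussian concentration, it exceeds its mean by $\sqrt{2\log\sigma}$ with probability at most $1/\sigma$.

(b) The Cauchy--Schwarz inequality, applied to each component, and Lemma~\ref{lem:kernel}(b) give
\begin{align}\label{eq:sup}
\max_z\|h_z\|_2^2\le\rho(0)\la h,\Ab h\ra\le C\log\sigma\,\|h\|_\sigma^2 .
\end{align}
We also have $\sigma^{-1}\sum_z\|h_z\|_2^2\le\|h\|_\sigma^2$. The quadratic and linear parts of $\Phi$ have constant $p$-th derivative, so
\begin{align*}
\big|(\nabla^p\Phi(u)-\nabla^p\Phi(v))[h,\dots,h]\big|
&\le\frac M\sigma\sum_z\|u_z-v_z\|_2\|h_z\|_2^p\\
&\le M(C\log\sigma)^{(p-1)/2}\|u-v\|_\sigma\|h\|_\sigma^p .
\end{align*}
In the last step we applied \eqref{eq:sup} to $u-v$ and to $p-2$ of the factors $\|h_z\|_2$.

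(c) By \eqref{eq:sup}, $\|u-v\|_\sigma\le r$ implies $S\|u_z-v_z\|_2\le\log2$ at every site. The claim follows from Assumption~\ref{as:qsc} and \eqref{eq:hessian}.
\end{proof}

\section{Proof of the Main Theorems}\label{app:main}
\subsection{Proof of Theorems~\ref{thm:upper} and \ref{thm:qsc}}\label{app:upper}
We use the following published result. It is stated for a Euclidean space, and we apply it to the space of fields with the norm \eqref{eq:norm}.

\begin{lemma}[Theorem 1 in \citet{carmon2022}]\label{lem:acc}
Let $\Phi$ be convex and differentiable with minimizer $\phi$, and let $\|u^0-\phi\|_\sigma\le R$. There is a method, started at $u^0$, that uses one MS step \eqref{eq:ms} and one gradient of $\Phi$ per iteration. For $\delta>0$ and $t\ge1$, its $t$-th iterate satisfies $\Phi(u^t)-\Phi(\phi)\le\delta$ in each of the following cases.
\begin{enumerate}
\item[(i)] Every step taken has $\lambda\le H'\|u-y\|_\sigma^{p-1}$, and $t\ge C_p(H'R^{p+1}/\delta)^{2/(3p+1)}$.
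\item[(ii)] Every step taken has $\|u-y\|_\sigma\ge r'$, and $t\ge C(R/r')^{2/3}\log(2+\lambda_1R^2/\delta)$, where $\lambda_1$ is the parameter of the first step, which is taken from $u^0$.
\end{enumerate}
\end{lemma}

\noindent The next lemma implements the MS steps with gradients of $f$.

\begin{lemma}\label{lem:steps}
In the setting of Proposition~\ref{prop:regularity}, let a field $y$ be given.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:high}, two rounds of width $N(d+1)^{p-1}$ either certify that $y=\phi$, or produce an MS step from $y$ with $\lambda=4H\|u-y\|_\sigma^{p-1}$.
\item[(b)] Under Assumption~\ref{as:qsc}, $C\log(\kappa\sigma(1+r))$ rounds of width $N(d+1)$ either produce a field $u$ with $\|\nabla\Phi(u)\|_\sigma\le1/\sigma$, or produce an MS step from $y$ with $0.9r\le\|u-y\|_\sigma\le r$ and $\lambda=\|\nabla\Phi(u)\|_\sigma/r$.
\end{enumerate}
\end{lemma}

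\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\log\sigma\le C\ell$ and $N\le(\kappa d/\epsilon)^C$. We first show that a fixed number of rounds gives
\begin{align}\label{eq:goal}
\|\widehat u-\phi\|_\sigma\le1/\sigma\qquad\text{whenever }\|\phi\|_\sigma\le R_0 .
\end{align}
Use the steps of Lemma~\ref{lem:steps}(a), and stop if $\phi$ is found. Suppose that the current field is within distance $R$ of $\phi$. By Lemma~\ref{lem:acc}(i) and strong convexity, $t$ iterations give
\begin{align*}
\|u^t-\phi\|_\sigma^2\le\beta R^2t^{-(3p+1)/2},\qquad\beta:=C_pHR^{p-1}.
\end{align*}
Start with $R=R_0$. While $\beta\ge1/4$, run $\lceil(4\beta)^{2/(3p+1)}\rceil$ iterations and restart. Each restart halves $R$ and divides $\beta$ by $2^{p-1}$. The iteration counts are bounded by a geometric series with sum at most
\begin{align*}
C_p(HR_0^{p-1})^{2/(3p+1)}\le C_p\big(\Lambda\ell^{2(p-1)}\big)^{2/(3p+1)} .
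\end{align*}
Once $\beta<1/4$, restart after every iteration. Each iteration replaces $R$ by $\sqrt\beta R$ and $\beta$ by $\beta^{(p+1)/2}\le\beta^{3/2}$. After $C\log\log(\sigma R_0)\le C\log(2\ell)$ further iterations we have $R\le1/\sigma$. Every iteration costs three rounds, so \eqref{eq:goal} holds within the stated budget.

It remains to bound the error. By \eqref{eq:goal} and Proposition~\ref{prop:regularity}(a), $\|\widehat u_0-\phi_0\|_2\le\sigma^{-1/2}$ with probability at least $1-1/\sigma$. By Proposition~\ref{prop:law} and the choice of $\sigma$, both $\sigma^{-1/2}$ and $\cW_2(\nu_{n,\sigma},\nu)$ are at most $\epsilon\eta/4$. Two Gaussians with covariance $\eta^2\Ib$ and means $x,x'$ have total variation distance at most $\|x-x'\|_2/(2\eta)$. Hence the output is within total variation distance $1/\sigma+\epsilon/4\le\epsilon/2$ of $X+\eta Z$, where $X\sim\nu$.

For a fixed vector $v$, the Kullback--Leibler divergence of the law of $X$ from that of $X+v$ equals $\EE[f(X-v)-f(X)]$. This is at most $\kappa\|v\|_2^2/2$, because $\EE\nabla f(X)=0$. By Pinsker's inequality, the total variation distance between $X+\eta Z$ and $X$ is at most $\eta\sqrt\kappa\,\EE\|Z\|_2/2\le\epsilon/2$. Adding the two errors proves the theorem.
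\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qsc} and Remark~\ref{rem:nesterov}]
The error analysis above uses only \eqref{eq:goal}. By Proposition~\ref{prop:regularity}(a), the accelerated gradient method \citep[Section 2.2]{nesterov2018} achieves \eqref{eq:goal} in $C\sqrt\kappa\log(\kappa\sigma R_0)\le C\sqrt\kappa\,\ell$ rounds. This proves the remark, and also the theorem when $\Gamma>\kappa$.

After increasing $S$ if necessary, we may assume that $1\le\Gamma\le\kappa$. Use the steps of Lemma~\ref{lem:steps}(b), each of which takes $C\ell$ rounds. If one of them finds a field with gradient norm at most $1/\sigma$, then \eqref{eq:goal} follows from strong convexity. Otherwise apply Lemma~\ref{lem:acc}(ii) with $\delta=1/(2\sigma^2)$ and $r'=0.9r$. We have $R_0/r\le C\Gamma\ell^2$ and $\lambda_1\le\kappa(R_0+r)/r$. Thus $C(\Gamma\ell^2)^{2/3}\ell$ iterations suffice, for a total of $C\Gamma^{2/3}\ell^{10/3}$ rounds.
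\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $K$ be the integer in \eqref{eq:lower}, or its quasi-self-concordant counterpart. We may assume that $K\ge1$. Set
\begin{align*}
c_0=10^{-6},\qquad\tau=\sqrt{d/K},\qquad\alpha=\frac{\sqrt{Kd}}{c_0},\qquad b=\frac{c_0\tau}K,\qquad\theta=\frac{c_0}{K^{3/2}} .
\end{align*}
If the constant in \eqref{eq:lower} is small enough, the third term of the minimum ensures that
\begin{align}\label{eq:room}
d\ge6,\qquad K\le d/2,\qquad2K^2Qe^{-\theta^2d/16}\le1/10 .
\end{align}

Fix a smooth function $\beta:\RR\to[0,1]$ that vanishes outside $[0,1]$ and equals $1$ on $[1/3,2/3]$. Define $\omega$ by requiring that it vanish on $(-\infty,0]$ and that
\begin{align*}
\text{(I)}\quad\omega''(t)=\lambda\beta(t/b)\qquad\text{or}\qquad\text{(II)}\quad\omega''(t)=e^{\lambda\beta(t/b)}-1 .
\end{align*}
In each case $\lambda>0$ is chosen so that $\int\omega''=\alpha$. We use (I) for Assumption~\ref{as:high} and (II) for Assumption~\ref{as:qsc}. Both choices satisfy
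\begin{align}\label{eq:omega}
0\le\omega'\le\alpha,\qquad0\le\omega''\le3\alpha/b,\qquad\omega(t)\ge\max\{0,\alpha(t-b)\}.
\end{align}

Given orthonormal vectors $v_1,\dots,v_K\in\RR^d$, put $\psi(x)=\sqrt{d+\|x\|_2^2}$ and, for $1\le j\le K$,
\begin{align*}
y_0(x)=\frac{\psi(x)-\sqrt d}{2\sqrt K},\qquad y_j(x)=\la v_j,x\ra,\qquad t_j=y_{j-1}-y_j-\theta\psi .
\end{align*}
The hard potential is
\begin{align}\label{eq:hard}
f(x)=\|x\|_2^2+V(x),\qquad V(x)=\sum_{j=1}^K\omega(t_j(x)).
\end{align}
The term $V$ vanishes near the origin. A typical sample, however, has norm of order $\sqrt d$. This makes $y_0$ large, and $V$ then forces $y_K$ to be large as well. The following two lemmas give the regularity of $f$ and make this effect precise.

\begin{lemma}\label{lem:hard}
The function \eqref{eq:hard} is $C^\infty$, has minimum $f(0)=0$, and satisfies $\Ib\preceq\nabla^2f\preceq CK^2\Ib$. With choice (I), it satisfies Assumption~\ref{as:high} for every $p\ge2$, with $\Lambda\le C_pK^{(3p+1)/2}$. With choice (II), it satisfies Assumption~\ref{as:qsc} with $\Gamma\le CK^{3/2}\log(2K)$.
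\end{lemma}

\begin{lemma}\label{lem:mass}
For the potential \eqref{eq:hard}, the set $\mathcal S=\{x:y_K(x)>\theta\psi(x)\}$ has $\nu(\mathcal S)\ge4/5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:hard} and the choice of $K$, the function $f$ belongs to the class in the theorem. Draw $(v_1,\dots,v_K)$ uniformly among orthonormal frames, and consider an algorithm with $K-1$ rounds. We regard its output as a single query in round $K$.

Let $f_k(x)=\|x\|_2^2+\sum_{j\le k}\omega(t_j(x))$, which depends only on $v_1,\dots,v_k$. Call a point $x$ \emph{$k$-blind} if $|y_j(x)|<\theta\psi(x)/2$ for all $j\ge k$. At such a point $t_j<0$ for all $j>k$. Hence $f=f_k$ in a neighborhood of it.

Simulate the algorithm, answering the queries of round $k$ according to $f_k$. In the simulation, the queries of round $k$ depend only on the internal randomness and on $v_1,\dots,v_{k-1}$. Conditionally on these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Since $\psi(x)\ge\|x\|_2$, the spherical cap bound shows that $|y_j(x)|\ge\theta\psi(x)/2$ has probability at most $2e^{-\theta^2d/16}$ for each such query $x$. There are at most $K^2Q$ pairs $(x,j)$. By \eqref{eq:room}, with probability at least $9/10$, every query of round $k$ is $k$-blind for all $k\le K$.

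On this event, induction over the rounds shows that the simulation coincides with the true run on $f$, and the output lies outside $\mathcal S$. Therefore there is a fixed frame for which the output belongs to $\mathcal S$ with probability at most $1/10$. By Lemma~\ref{lem:mass}, the total variation error for this frame is at least $7/10$. So error $1/2$ requires at least $K$ rounds.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:lift}}\label{app:liftlemmas}
\subsection{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
(a) Let $q=4\sigma/(1+4\sigma)$. Then $\Ab^{-1}=(1-q)\sum_{j\ge0}q^j(\Ib-\Lb/4)^j$. So $\rho$ is the law, modulo $n$, of the position $Y$ of a simple random walk on $\ZZ^2$ stopped at an independent geometric time. For $\lambda=1/(2\sqrt\sigma)$ and $a\in\{1,2\}$,
\begin{align*}
\EE e^{\pm\lambda Y_a}=\big(1-2\sigma(\cosh\lambda-1)\big)^{-1}\le2,
\end{align*}
where we used $\cosh\lambda-1\le\lambda^2$. Markov's inequality for the four signed coordinates gives the tail bound.

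(b) The eigenvalues of $\Ab$ are $1+4\sigma\sum_a\sin^2(\pi j_a/n)\ge1+\sigma\|j\|_\infty^2/n^2$ for $j\in\TT$. At most $8m$ indices have $\|j\|_\infty=m\ge1$. With $w=n/\sqrt\sigma\ge1$, we get
\begin{align*}
\frac{\tr\Ab^{-1}}N\le\frac1{n^2}+\frac8\sigma\sum_{m=1}^n\frac m{w^2+m^2}
\le\frac1\sigma+\frac{16}\sigma\sum_{m=1}^n\frac1{w+m}
\le\frac{1+16\log(1+\sqrt\sigma)}\sigma .
\end{align*}

(c) If $u=\Gb v$, then $(4\sigma\Ib+\Bb_z)u_z=v_z+\sigma\sum_{z'\sim z}u_{z'}$, where the sum is over the four neighbors of $z$. Taking norms gives
\begin{align*}
(1+4\sigma)\|u_z\|_2-\sigma\sum_{z'\sim z}\|u_{z'}\|_2\le\|v_z\|_2 .
\end{align*}
The left side is $\Ab$ applied to the scalar field $(\|u_z\|_2)_z$. Since $\Ab^{-1}$ has nonnegative entries, $\|u_z\|_2\le\sum_{z'}\rho(z-z')\|v_{z'}\|_2$. Now take $v$ supported at one site.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
\begin{proof}
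Since $x^*=0$, we have $\la x,\nabla f(x)\ra\ge\|x\|_2^2$. Taking the inner product of \eqref{eq:field} with $\phi$ gives $\la\phi,\Ab\phi\ra\le s\la\phi,\xi\ra$. By the Cauchy--Schwarz inequality, $\la\phi,\Ab\phi\ra\le s^2\la\xi,\Ab^{-1}\xi\ra$, which is the first claim. By translation invariance, the left side of the second claim equals $N^{-1}\EE\la\phi,\Ab\phi\ra$. This is at most $4\pi\sigma d\rho(0)$, and Lemma~\ref{lem:kernel}(b) applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
\emph{Enlarging the torus.} Let $\phi$ solve \eqref{eq:field} on the torus of side $2n$. Let $\widetilde\xi$ be the $n$-periodic field that agrees with $\xi$ on $(-n/2,n/2]^2$, and let $\widetilde\phi$ be the solution with noise $\widetilde\xi$. By uniqueness $\widetilde\phi$ is $n$-periodic, so $\widetilde\phi_0\sim\nu_{n,\sigma}$. Subtracting the two equations gives $(\sigma\Lb+\Bb)(\phi-\widetilde\phi)=s(\xi-\widetilde\xi)$, where each $\Bb_z$ is an average of Hessians of $f$. Lemma~\ref{lem:kernel}(c), on the larger torus, yields
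\begin{align*}
\|\phi_0-\widetilde\phi_0\|_2\le s\sum_{\|z\|_\infty\ge n/2}\rho(z)\|\xi_z-\widetilde\xi_z\|_2 .
\end{align*}
The first bound follows from Minkowski's inequality and Lemma~\ref{lem:kernel}(a).

\emph{Refining the lattice.} We mark objects with parameters $(2n,4\sigma)$ by a prime, so that $s'=2s$ and $\Ab'=\Ib+4\sigma\Lb'$. Let $\Jb$ copy the value at each coarse site onto the corresponding $2\times2$ block of fine sites. Then $\Pb=\Jb\Jb^\top/4$ is the orthogonal projection that averages over blocks. We couple the two problems by $\xi=\Jb^\top\xi'/2$, which is a standard Gaussian field.

Along direction $a$, the field $\Lb_a'\Jb u$ equals $u_j-u_{j-1}$ at position $2j$ and $u_j-u_{j+1}$ at position $2j+1$. Applying $\Lb'_a$ once more gives $3(u_j-u_{j-1})-(u_j-u_{j+1})$ at position $2j$, and the mirror image at position $2j+1$. Consequently,
\begin{align}\label{eq:twogrid}
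4\Lb_a'\Jb-\Jb\Lb_a=(\Lb_a')^2\Jb,\qquad\|\Lb_a'\Jb u\|_2^2=4\la u,\Lb_au\ra .
\end{align}
Since $\nabla f(\Jb\phi)=\Jb\nabla f(\phi)$, equations \eqref{eq:field} and \eqref{eq:twogrid} show that the residual of $\Jb\phi$ in the fine equation is
\begin{align*}
\mathcal R:=4\sigma\Lb'\Jb\phi+\nabla f(\Jb\phi)-2s\xi'=\sigma\sum_a(\Lb_a')^2\Jb\phi-2s(\Ib-\Pb)\xi' .
\end{align*}
We bound the two terms after smoothing by $(\Ab')^{-1}$. The matrices $\Lb_1'$ and $\Lb_2'$ commute, so $\|\sigma(\Ab')^{-1}\Lb_a'\|\le1/4$. By \eqref{eq:twogrid} and Lemma~\ref{lem:energy},
\begin{align*}
\EE\big\|\sigma(\Ab')^{-1}(\Lb_a')^2\Jb\phi\big\|_2^2\le\tfrac14\EE\la\phi,\Lb_a\phi\ra\le CNd\,\sigma^{-1}\log\sigma .
\end{align*}
Each block is a $4$-cycle, whose Laplacian has spectral gap $2$. Hence $\Ib-\Pb\preceq\Lb'/2\preceq\Ab'/(8\sigma)$, and Lemma~\ref{lem:kernel}(b) gives
\begin{align*}
\EE\big\|2s(\Ab')^{-1}(\Ib-\Pb)\xi'\big\|_2^2\le\frac{4s^2d}{8\sigma}\tr(\Ab')^{-1}\le CNd\,\sigma^{-1}\log\sigma .
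\end{align*}

Subtracting the equation for $\phi'$ gives $(\Ab'+\Vb)(\Jb\phi-\phi')=\mathcal R$, where $\Vb$ is block diagonal and $0\preceq\Vb\preceq\kappa\Ib$. Moreover,
\begin{align*}
\|(\Ab'+\Vb)^{-1}\Ab'\|\le1+\|(\Ab'+\Vb)^{-1/2}\|\,\|(\Ab'+\Vb)^{-1/2}\Vb^{1/2}\|\,\|\Vb^{1/2}\|\le1+\sqrt\kappa .
\end{align*}
It follows that
\begin{align*}
\EE\|\Jb\phi-\phi'\|_2^2\le4\kappa\,\EE\|(\Ab')^{-1}\mathcal R\|_2^2\le C\kappa Nd\,\sigma^{-1}\log\sigma .
\end{align*}
At each of the $4N$ fine sites, the values of $\Jb\phi$ and $\phi'$ form a coupling of $\nu_{n,\sigma}$ and $\nu_{2n,4\sigma}$. Averaging over the sites proves the second bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stein}}
\begin{proof}
In this proof, implied constants may depend on $f$, $h$, $d$ and $n/\sigma$. Let $g_z=\nabla f(\phi_z)$, let $\Bb$ be block diagonal with $\Bb_z=\nabla^2f(\phi_z)$, and let $\Gb=(\sigma\Lb+\Bb)^{-1}$. By the inverse function theorem, $\phi$ is a smooth function of $\xi$ with Jacobian $s\Gb$. For $a\in\{1,2\}$, define
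\begin{align*}
(\Db_au)_z=\tfrac12(u_{z+e_a}-u_{z-e_a}),\qquad\Wb^a=\Gb\Db_a\Gb,\qquad Y^a=s\Gb\Db_a\xi .
\end{align*}
The matrix $\Db_a$ is antisymmetric and commutes with $\Lb$. Since $\Gb$ is symmetric, $\Wb^a$ is also antisymmetric.

\emph{Step 1: integration by parts.} Let $i,j,k,l$ range over the $Nd$ coordinates of a field, and write $\partial_k=\partial/\partial\phi_k$. Let $U$ be a bounded smooth function of $\phi$ with bounded gradient. Gaussian integration by parts and the identity $\partial_k\Gb=-\Gb(\partial_k\Bb)\Gb$ give
\begin{align*}
\EE[UY^a_i]=s^2\,\EE\Big[\sum_k\Wb^a_{ik}\partial_kU\Big]-s^2\,\EE\Big[U\sum_j\Gb_{ij}\sum_{k,l}(\partial_k\Bb_{jl})\Wb^a_{lk}\Big].
\end{align*}
The quantity $\partial_k\Bb_{jl}$ is a third derivative of $\sum_zf(\phi_z)$, so it is symmetric in $k$ and $l$. Therefore $\sum_{k,l}(\partial_k\Bb_{jl})\Wb^a_{lk}=0$, and the last term vanishes. Now take $U=h(\phi_0)\Bb_{ji}$ and sum over $i$. The derivative of $\Bb_{ji}$ drops out for the same reason. We obtain, for every site $z$,
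\begin{align}\label{eq:ibp}
\EE[h(\phi_0)\Bb_zY^a_z]=s^2\,\EE[\Bb_z\Wb^a(z,0)\nabla h(\phi_0)].
\end{align}

\emph{Step 2: a commutator.} Let $\Xb_a$ be multiplication by the coordinate $z_a\in(-n/2,n/2]$. A direct computation gives $\Lb\Xb_a-\Xb_a\Lb=-2\Db_a+\Eb_a$, where $\Eb_a$ comes from the edges that wrap around the torus. Each column of $\Eb_a$ has at most one nonzero entry, of absolute value $n$, and only columns $z$ with $\|z\|_\infty\ge n/2-1$ have one. Since $\Bb$ commutes with $\Xb_a$,
\begin{align*}
\Xb_a\Gb-\Gb\Xb_a=\sigma\Gb(\Lb\Xb_a-\Xb_a\Lb)\Gb=-2\sigma\Wb^a+\sigma\Gb\Eb_a\Gb .
\end{align*}
The $(z,0)$ block of the left side is $z_a\Gb(z,0)$. Using $s^2=4\pi\sigma$ and Lemma~\ref{lem:kernel}, we get the deterministic bound
\begin{align}\label{eq:comm}
\sum_z\big\|s^2\Wb^a(z,0)+2\pi z_a\Gb(z,0)\big\|\le16\pi\sigma n\,e^{-(n/2-1)/(2\sqrt\sigma)}=o(1).
\end{align}

\emph{Step 3: a test field.} Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Let $r_1=\sigma^{1/4}$ and $r_2=\sigma^{3/4}$, and define on $\RR^2$
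\begin{align*}
\chi(z)=\zeta(\|z\|_2/r_1)-\zeta(\|z\|_2/r_2),\qquad v_a(z)=\frac{z_a\chi(z)}{2\pi\|z\|_2^2},\qquad v_a(0)=0 .
\end{align*}
Since $r_2=o(n)$, these functions may be viewed as functions on $\TT$. We evaluate the quantity
\begin{align*}
\mathcal I=-\sum_{a,z}v_a(z)\,\EE[h(\phi_0)\Bb_zY^a_z]
\end{align*}
in two ways. Since $\sum_a2\pi z_av_a(z)=\chi(z)$ and $|v_a|\le1$, equations \eqref{eq:ibp} and \eqref{eq:comm} give
\begin{align*}
\mathcal I=\sum_z\chi(z)\,\EE[\Bb_z\Gb(z,0)\nabla h(\phi_0)]+o(1).
\end{align*}
The columns of $\Lb$ sum to zero, so $(\sigma\Lb+\Bb)\Gb=\Ib$ implies $\sum_z\Bb_z\Gb(z,0)=\Ib$. By Lemma~\ref{lem:kernel}, we also have $\|\Bb_z\Gb(z,0)\|\le\kappa\rho(z)$ and
\begin{align*}
\sum_z(1-\chi(z))\rho(z)\le Cr_1^2\rho(0)+8e^{-r_2/(4\sqrt\sigma)}=o(1).
\end{align*}
Here we used $\rho(z)\le\rho(0)$, which holds because $\Ab^{-1}$ is positive definite with constant diagonal. Hence
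\begin{align}\label{eq:first}
\mathcal I=\EE[\nabla h(\phi_0)]+o(1).
\end{align}

\emph{Step 4: the second evaluation.} Let $\Delta^a=\Db_ag-\Bb\Db_a\phi$. Taylor's theorem and Lemma~\ref{lem:energy} give $\EE\|\Delta^a_z\|_2=O(\sigma^{-1}\log\sigma)$. Applying $\Db_a$ to \eqref{eq:field} shows that $Y^a=\Db_a\phi+\Gb\Delta^a$, and so
\begin{align*}
\Bb Y^a=\Db_ag-\Delta^a+\Bb\Gb\Delta^a .
\end{align*}
By Lemma~\ref{lem:kernel}, $\EE\|\Bb_zY^a_z-(\Db_ag)_z\|_2=O(\sigma^{-1}\log\sigma)$. Since $\sum_z|v_a(z)|=O(r_2)$, we may replace $\Bb Y^a$ by $\Db_ag$ in $\mathcal I$ at a cost of $o(1)$. Summation by parts then gives
\begin{align*}
\mathcal I=\sum_z\Big(\sum_a\Db_av_a\Big)(z)\,\EE[h(\phi_0)g_z]+o(1).
\end{align*}
On $\RR^2$, the divergence of $(v_1,v_2)$ is $w_1-w_2$. Here $w_i(z)=r_i^{-2}w(z/r_i)$, and $w(z)=\zeta'(\|z\|_2)/(2\pi\|z\|_2)$ is a smooth, compactly supported probability density. The third derivatives of $v_a$ are $O(\|z\|_2^{-4})$ and vanish for $\|z\|_2<r_1$. Therefore $\sum_a\Db_av_a$ differs from $w_1-w_2$ by $O(r_1^{-2})$ in $\ell_1(\TT)$. Lemma~\ref{lem:energy} gives $\EE\|g_z\|_2=O(\sqrt{\log\sigma})$, so
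\begin{align*}
\mathcal I=\EE\Big[h(\phi_0)\sum_zw_1(z)g_z\Big]-\EE\Big[h(\phi_0)\sum_zw_2(z)g_z\Big]+o(1).
\end{align*}
For the first term, $\sum_zw_1(z)=1+O(1/r_1)$. On the support of $w_1$, summing the bound of Lemma~\ref{lem:energy} along a lattice path gives $\EE\|g_z-g_0\|_2=O(r_1\sqrt{\sigma^{-1}\log\sigma})=o(1)$. So the first term is $\EE[h(\phi_0)g_0]+o(1)$.

For the second term, \eqref{eq:field} gives
\begin{align*}
\sum_zw_2(z)g_z=s\sum_zw_2(z)\xi_z-\sigma\sum_z(\Lb w_2)(z)\phi_z .
\end{align*}
Both $\sum_zw_2(z)^2$ and $\sum_z|(\Lb w_2)(z)|$ are $O(r_2^{-2})$. The expected norm of this vector is therefore $O(\sqrt\sigma/r_2+\sigma r_2^{-2}\sqrt{\log\sigma})=o(1)$. Thus $\mathcal I=\EE[h(\phi_0)\nabla f(\phi_0)]+o(1)$, and comparison with \eqref{eq:first} proves the lemma.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}
\subsection{Proof of Lemma~\ref{lem:steps}}
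\begin{proof}
We first explain how to compute derivatives. Under Assumption~\ref{as:high}, $\nabla f(x+h)$ differs from its Taylor polynomial of degree $p-1$ by at most $M\|h\|_2^p$. Interpolate $\nabla f$ by a polynomial of degree $p-1$ at the points $x+tm$, where $m$ ranges over the nonnegative integer vectors with $\|m\|_1\le p-1$. These points determine such a polynomial uniquely, and there are at most $(d+1)^{p-1}$ of them. By scaling, each coefficient of degree $k\le p-1$ is recovered with error at most $C_{p,d}Mt^{p-k}$, where $C_{p,d}$ depends only on $p$ and $d$. Doing this at every site with $t$ small, and symmetrizing, we obtain $\nabla^2\Phi(y),\dots,\nabla^p\Phi(y)$ to any prescribed accuracy in one round. Under Assumption~\ref{as:qsc}, the same applies with $p=2$, since $\nabla^2f$ is then $\kappa S$-Lipschitz.

In the rest of the proof, $\|\cdot\|$ stands for $\|\cdot\|_\sigma$.

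(a) In the first round, compute $g=\nabla\Phi(y)$. If $g=0$, then $y=\phi$. Otherwise set
\begin{align*}
r_0=\min\Big\{1,\frac{\|g\|}{\kappa+1+5H}\Big\},\qquad\delta=\frac12\min\{1,Hr_0^{p-1}\}.
\end{align*}
Let $T(h)$ be the Taylor polynomial of degree $p$ of $\Phi(y+h)$. In the second round, compute a polynomial $\widetilde T$ of degree at most $p$ such that
\begin{align*}
\|\nabla\widetilde T(h)-\nabla T(h)\|\le\delta(\|h\|+\|h\|^p)\qquad\text{for all }h .
\end{align*}
This is possible because the linear term is known exactly. Let $h$ minimize the coercive function $\widetilde T(h)+\frac{4H}{p+1}\|h\|^{p+1}$, and put $u=y+h$ and $\lambda=4H\|h\|^{p-1}$. Then $\nabla\widetilde T(h)=-\lambda h$. By Proposition~\ref{prop:regularity}(b), $\|\nabla\Phi(u)-\nabla T(h)\|\le H\|h\|^p/p!$. Since $p\ge2$ and $\delta\le H/2$, we get
\begin{align}\label{eq:model}
\|\nabla\Phi(u)+\lambda h\|\le H\|h\|^p+\delta\|h\| .
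\end{align}
It follows that $\|g\|\le\|\nabla\Phi(u)\|+\kappa\|h\|\le(\kappa+1)\|h\|+5H\|h\|^p$, which forces $\|h\|\ge r_0$. Hence $\delta\le H\|h\|^{p-1}$, and the right side of \eqref{eq:model} is at most $2H\|h\|^p=\lambda\|h\|/2$.

(b) Compute a form $\Hb$ with $\frac12\nabla^2\Phi(y)\preceq\Hb\preceq2\nabla^2\Phi(y)$. By Proposition~\ref{prop:regularity}(c), $\frac14\Hb\preceq\nabla^2\Phi\preceq4\Hb$ on the ball of radius $r$ around $y$. Let $\bar u$ minimize $\Phi$ on this ball. Projected gradient descent in the norm of $\Hb$ contracts the distance to $\bar u$ by a constant factor in each round. Since $\frac12\|h\|^2\le\Hb[h,h]\le2\kappa\|h\|^2$, the stated number of rounds yields a point $u$ of the ball with
\begin{align*}
\|u-\bar u\|\le\tfrac1{10}\min\{r,1/(\kappa\sigma)\}.
\end{align*}
Compute $g=\nabla\Phi(u)$, and stop if $\|g\|\le1/\sigma$. Otherwise $\bar g=\nabla\Phi(\bar u)$ satisfies $\|g-\bar g\|\le\|g\|/10$, so $\bar g\ne0$. Optimality of $\bar u$ then gives $\|\bar u-y\|=r$ and $\bar g=-\|\bar g\|(\bar u-y)/r$. In particular, $\|u-y\|\ge0.9r$. With $\lambda=\|g\|/r$, we conclude that
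\begin{align*}
\|g+\lambda(u-y)\|\le\|g-\bar g\|+\big|\|g\|-\|\bar g\|\big|+\lambda\|u-\bar u\|\le0.3\|g\|\le\frac\lambda2\|u-y\| ,
\end{align*}
which is \eqref{eq:ms}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Smoothness is clear. Since $t_j(0)<0$ for all $j$ and $V\ge0$, the minimum is $f(0)=0$.

On any line parametrized by arc length, $\psi$ has the form $\sqrt{a^2+t^2}$ with $a\ge\sqrt d$. Hence $0\preceq\nabla^2\psi\preceq d^{-1/2}\Ib$, and $\|\nabla^i\psi\|\le C_id^{(1-i)/2}$ for $i\ge1$. For a unit vector $h$, write $h_j=\la\nabla t_j,h\ra$. Orthonormality of the $v_j$ and the bound $K\theta\le K^{-1/2}$ give
\begin{align}\label{eq:links}
\sum_jh_j^2\le C,\qquad\sum_j\|\nabla^it_j\|\le C_iK^{-1/2}d^{(1-i)/2}\quad(i\ge2).
\end{align}
Since $y_0$ is convex, $\nabla^2t_j\succeq-\theta d^{-1/2}\Ib$ for every $j$. Using \eqref{eq:omega} and $K\alpha\theta=\sqrt d$, we obtain
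\begin{align}\label{eq:hardhessian}
\nabla^2f[h,h]=2+\sum_j\omega''(t_j)h_j^2+\sum_j\omega'(t_j)\nabla^2t_j[h,h]\ge1+\sum_j\omega''(t_j)h_j^2 .
\end{align}
By \eqref{eq:omega} and \eqref{eq:links}, the same expression is at most $C+C\alpha/b\le CK^2$.

\emph{Choice (I).} Here $|\omega^{(k)}|\le C_k\alpha b^{1-k}$ for all $k\ge1$. Let $t_j^{(i)}$ be the $i$-th derivative of $t_j$ along $h$. By the chain rule, the derivative of order $p+1$ of $V$ along $h$ is a sum of at most $C_p$ terms of the form
\begin{align*}
\sum_j\omega^{(k)}(t_j)\,t_j^{(i_1)}\cdots t_j^{(i_k)},\qquad i_1+\dots+i_k=p+1,\quad i_1,\dots,i_k\ge1 .
\end{align*}
Since $b\le\sqrt d$, \eqref{eq:links} bounds the sequence $(t_j^{(i)})_j$ by $C_ib^{1-i}$, in $\ell_2$ for $i\ge1$ and in $\ell_1$ for $i\ge2$. We use the $\ell_1$ bound when $k=1$ and the Cauchy--Schwarz inequality when $k\ge2$. In both cases the term is at most $C_p\alpha b^{1-k}b^{k-p-1}$. Therefore
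\begin{align*}
\|\nabla^{p+1}f\|\le C_p\alpha b^{-p}\le C_pK^{(3p+1)/2}d^{-(p-1)/2}.
\end{align*}

\emph{Choice (II).} Here $e^\lambda-1\le3\alpha/b\le CK^2$, so $|\omega'''|\le Cb^{-1}\log(2K)(1+\omega'')$. For unit vectors $h$ and $e$, the chain rule gives
\begin{align*}
|\nabla^3f[h,h,e]|\le C\sum_j|\omega'''(t_j)|h_j^2+\frac{C\alpha}b\sum_j\|\nabla^2t_j\|+\alpha\sum_j\|\nabla^3t_j\| .
\end{align*}
By \eqref{eq:links}, the last two terms are at most $C/b$. Together with \eqref{eq:hardhessian}, this shows that
\begin{align*}
|\nabla^3f[h,h,e]|\le Cb^{-1}\log(2K)\,\nabla^2f[h,h].
\end{align*}
Integrating the derivative of $\log\nabla^2f[h,h]$ along a segment gives Assumption~\ref{as:qsc} with $S=Cb^{-1}\log(2K)$. Hence $\Gamma\le CK^{3/2}\log(2K)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}
\begin{proof}
We first bound the normalizing constant from below. Let $\bar x=\tau\sum_jv_j$, so that $\|\bar x\|_2=\sqrt d$, and let
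\begin{align*}
\mathcal E=\big\{g\in\RR^d:\ \|g\|_2\le\sqrt d,\ \ |\la v_j,g\ra|\le\theta\sqrt d/2\text{ for all }j\big\}.
\end{align*}
Under $\mathcal N(0,\Ib/2)$, this set has probability at least $\frac12-2Ke^{-\theta^2d/4}\ge\frac14$, by Markov's inequality, the Gaussian tail bound and \eqref{eq:room}.

Let $x=\bar x+g$ with $g\in\mathcal E$. Then $y_0(x)\le\|x\|_2/(2\sqrt K)\le\tau$, and $|y_j(x)-\tau|\le\theta\sqrt d/2$ for $j\ge1$. So $t_j(x)\le0$ for all $j$, and $f(x)=\|x\|_2^2\le\|g\|_2^2+3d$. It follows that $\int e^{-f}\ge\frac14e^{-3d}\pi^{d/2}$. A ball of radius $\sqrt d/100$ has volume at most $(2\pi e\cdot10^{-4})^{d/2}$. Since $f\ge0$ and $d\ge6$,
\begin{align*}
\nu\big(\|x\|_2\le\sqrt d/100\big)\le4(2e^7\cdot10^{-4})^{d/2}\le4\cdot2^{-d}\le1/10 .
\end{align*}
Next, convexity and integration by parts give $\int f\,d\nu\le\int\la x,\nabla f(x)\ra\,d\nu=d$. Hence $\nu(f>10d)\le1/10$.

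Thus, with probability at least $4/5$, a sample $x$ satisfies $\|x\|_2\ge\sqrt d/100$ and $f(x)\le10d$. At such a point,
\begin{align*}
y_0\ge20c_0\tau,\qquad K\theta\psi\le K\theta\sqrt{11d}\le4c_0\tau,\qquad V/\alpha\le10c_0\tau .
\end{align*}
Summing the inequality $\omega(t_j)\ge\alpha(t_j-b)$ over $j$ gives $V/\alpha\ge y_0-y_K-K\theta\psi-Kb$. Since $Kb=c_0\tau$, we conclude that
\begin{align*}
y_K\ge(20-4-1-10)c_0\tau=5c_0\tau>\theta\psi .
\end{align*}
So $x\in\mathcal S$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Albeverio et~al.(2020)]{albeverio2020}
S.~Albeverio, F.~C. De~Vecchi and M.~Gubinelli. Elliptic stochastic quantization. \emph{Annals of Probability}, 48, 2020.

\bibitem[Allgower et~al.(1986)]{allgower1986}
E.~L. Allgower, K.~B\"ohmer, F.~A. Potra and W.~C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. \emph{SIAM Journal on Numerical Analysis}, 23, 1986.

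\bibitem[Anari et~al.(2024)]{anari2024}
N.~Anari, S.~Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. In \emph{COLT}, 2024.

\bibitem[Arjevani et~al.(2019)]{arjevani2019}
Y.~Arjevani, O.~Shamir and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.

\bibitem[Bach(2010)]{bach2010}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.

\bibitem[Cao et~al.(2023)]{cao2023}
Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Archive for Rational Mechanics and Analysis}, 247, 2023.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem[Carmon et~al.(2022)]{carmon2022}
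Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin and A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. In \emph{NeurIPS}, 2022. arXiv:2205.15371.

\bibitem[Chen et~al.(2026)]{chen2026}
F.~Chen, S.~Chewi, A.~Rakhlin and M.~S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

\bibitem[Dalalyan and Karagulyan(2019)]{dalalyan2019}
A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Processes and their Applications}, 129, 2019.

\bibitem[Diakonikolas and Guzm\'an(2020)]{diakonikolas2020}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Dogariu(2026)]{dogariu2026}
E.~Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

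\bibitem[Garg et~al.(2021)]{garg2021}
A.~Garg, R.~Kothari, P.~Netrapalli and S.~Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. In \emph{NeurIPS}, 2021.

\bibitem[Klein et~al.(1984)]{klein1984}
A.~Klein, L.~J. Landau and J.~F. Perez. Supersymmetry and the Parisi--Sourlas dimensional reduction: a rigorous proof. \emph{Communications in Mathematical Physics}, 94, 1984.

\bibitem[Kovalev and Gasnikov(2022)]{kovalev2022}
D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In \emph{NeurIPS}, 2022.

\bibitem[Lov\'asz and Vempala(2006)]{lovasz2006}
L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem[Mangoubi and Vishnoi(2018)]{mangoubi2018}
O.~Mangoubi and N.~K. Vishnoi. Dimensionally tight bounds for second-order Hamiltonian Monte Carlo. In \emph{NeurIPS}, 2018.

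\bibitem[Monteiro and Svaiter(2013)]{monteiro2013}
R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23, 2013.

\bibitem[Mou et~al.(2021)]{mou2021}
W.~Mou, Y.-A. Ma, M.~J. Wainwright, P.~L. Bartlett and M.~I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Nemirovski(1994)]{nemirovski1994}
A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10, 1994.

\bibitem[Nesterov(2018)]{nesterov2018}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

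\bibitem[Osher et~al.(2018)]{osher2018}
S.~Osher, B.~Wang, P.~Yin, X.~Luo, F.~Barekat, M.~Pham and A.~Lin. Laplacian smoothing gradient descent. arXiv:1806.06317, 2018.

\bibitem[Papandreou and Yuille(2010)]{papandreou2010}
G.~Papandreou and A.~L. Yuille. Gaussian sampling by local perturbations. In \emph{NeurIPS}, 2010.

\bibitem[Parisi and Sourlas(1979)]{parisi1979}
G.~Parisi and N.~Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. \emph{Physical Review Letters}, 43, 1979.

\bibitem[Shen and Lee(2019)]{shen2019}
R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In \emph{NeurIPS}, 2019.

\bibitem[Wang et~al.(2019)]{wang2019}
B.~Wang, D.~Zou, Q.~Gu and S.~J. Osher. Laplacian smoothing stochastic gradient Markov chain Monte Carlo. arXiv:1911.00782, 2019.

\bibitem[Woodworth and Srebro(2016)]{woodworth2016}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

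\bibitem[Zhou and Sugiyama(2025)]{zhou2025parallel}
H.~Zhou and M.~Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. In \emph{ICML}, 2025. arXiv:2412.07435.

\bibitem[Zhou et~al.(2025)]{zhou2025adaptive}
H.~Zhou, B.~Wang and M.~Sugiyama. The adaptive complexity of parallelized log-concave sampling. In \emph{ICLR}, 2025. arXiv:2408.13045.

\end{thebibliography}

\end{document}
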